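# Anisotropic multi-index denoising on a convex domain: how the shape enters the rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a cube, the minimax rates over anisotropic multi-index Besov balls exhibit a dense zone and a single sparse zone. We ask what happens when the signal lives on another convex body, for instance a circular field of view.

We express the minimax risk in weak $L_p$, $2<p<\infty$, through one geometric function of the domain. The formula is exact up to constants, for all smoothness and integrability indices. It covers all planar convex bodies, all convex bodies symmetric about the coordinate hyperplanes, and all smooth bodies of positive curvature. In the explicit cases treated here it also gives the $L_p$ risk, except at finitely many $p$.

On a disc the sparse zone splits. The new regimes are polynomially slower, adaptation in them has a logarithmic price which we determine, and consistency may be lost altogether. On a regular tetrahedron the formula fails: the minimax exponent depends on the order of the finite differences used to define the ball.

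*Key words and phrases:* nonparametric estimation, anisotropic Besov spaces, convex domain, boundary effect, sparse zone, minimax rate, adaptation

## 1 Introduction

Let $\mathcal D\subset\mathbb R^d$ be a known convex body (compact, with nonempty interior). We observe
$$X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in\mathcal D,$$
where $f$ has smoothness $s_i$, measured in $L_{p_i}$, along the $i$-th axis. Put $\sigma=\varepsilon\sqrt{\log(1/\varepsilon)}$ and
$$\frac1{\bar s}=\sum_i\frac1{s_i},\quad \rho_0=\frac{2\bar s}{2\bar s+1},\quad K=1-\sum_i\frac1{s_i}\Big(\frac1{p_i}-\frac1p\Big),\quad L=1-\sum_i\frac1{s_i}\Big(\frac1{p_i}-\frac12\Big).$$

Kerkyacharian, Lepski and Picard [12, 13] studied functions on $\mathbb R^d$ supported in a cube. When $\sum_i1/(s_ip_i)<1$ and $p_i\le p$, they found the $L_p$ rate $\varepsilon^{\rho_0}$ in the dense zone and $\sigma^{K/L}$ in the sparse zone. The main conclusions of [13] are that the sparse zone has one regime only, and that adaptation there is free. Lepski [15] later removed these restrictions on the parameters, again on a cube.

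Two conventions of [13] suggest our question. Boundary effects are set aside, and the order $l$ of the differences defining the class is noted to be immaterial. *Do the conclusions survive on a domain of another shape, if $f$ need not vanish at the boundary?*

For isotropic smoothness the shape of a convex body is irrelevant, because a small cube centred in $\mathcal D$ keeps a fixed proportion of its volume inside $\mathcal D$. An elongated window does not. Take $\mathbf s=(1,4)$, $p_1=p_2=2$ and $p=8$, which lies in the sparse zone of [13]. We obtain the following minimax $L_8$ rates.

| square with sides along the axes | disc | square turned by $45^\circ$ |
|---|---|---|
| $\sigma^{17/32}$ | $\varepsilon^{7/16}$ | $\varepsilon^{1/4}$ |

All three come from one formula, in which the domain enters only through the distribution of the volumes of the truncated windows. The formula requires that these windows resemble boxes, which is always so in the plane. It is not always so in dimension three, and on a tetrahedron we compute a rate that changes with $l$.

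The closest statistical work is that of Bertin, Klutchnikoff and Ouimet [4] and Bertin and Klutchnikoff [3]. They estimate a density of isotropic Hölder smoothness at a fixed point, and show that the local volume governs the rate at a polynomial cusp. A vanishing design density has a similar effect [8]. Anisotropic estimation up to the boundary of a cube is treated in [2]. In analysis, it is classical that anisotropic embedding theorems need a condition matching the domain to the anisotropy, the horn condition of [5]. Whitney inequalities along prescribed directions on convex bodies are studied in [6]. Here the loss is global, the indices $p_i$ differ, and no embedding theorem is used.

Section 2 defines the classes and the estimators, and ends with the theorems. Section 3 proves the upper bounds. Section 4 derives the lower bound from a general proposition. Section 5 computes the explicit rates.

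## 2 Estimation procedures on a convex body

### 2.1 Anisotropic Besov balls

Fix $s_i>0$, $1\le p_i\le\infty$, an integer $l>\max_i s_i$, and $2<p<\infty$. The $l$-th difference $\Delta^l_yf(x)$ is set to zero unless $x$ and $x+ly$ both belong to $\mathcal D$.

**Definition 1.** The ball $\mathcal F=B^{\mathbf s}_{\mathbf p,\infty}(\mathcal D,M)$ consists of the continuous functions on $\mathcal D$ such that
$$\|\Delta^l_{ue_i}f\|_{p_i}\le M|u|^{s_i},\qquad u\in\mathbb R,\quad i=1,\dots,d. \tag{1}$$

Write $|E|$ for Lebesgue measure and $\|g\|_{p,\infty}=\sup_{t>0}t\,|\{|g|>t\}|^{1/p}$. The minimax risks are
$$\mathcal R_\varepsilon(p)=\inf_{\tilde f}\sup_{f\in\mathcal F}\big(E_f\|\tilde f-f\|_p^p\big)^{1/p},\qquad \mathcal R^w_\varepsilon(p)=\inf_{\tilde f}\sup_{f\in\mathcal F}\big(E_f\|\tilde f-f\|_{p,\infty}^p\big)^{1/p}.$$
We call the second one the weak risk. Clearly $\mathcal R^w_\varepsilon\le\mathcal R_\varepsilon$.

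*Remark.* Continuity is only a convenience. By dilation and mollification, any $f\in L_p$ satisfying (1) is an $L_p$ limit of members of $\mathcal F$. The risk of a given estimator is lower semicontinuous under such limits, so the minimax risks are unchanged. ◇

### 2.2 Windows and the rate functional

A *box* is a product of intervals, and $\Lambda Q$ is the concentric dilate of a box $Q$. For $x\in\mathcal D$ and $h\in(0,\infty)^d$, define the window, its volume, and the distribution function of this volume:
$$R(x,h)=\{y\in\mathcal D:|y_i-x_i|\le h_i\ \forall i\},\qquad V(x,h)=|R(x,h)|,$$
$$m(h,v)=|\{x\in\mathcal D:V(x,h)\le v\}|.$$
Let $w_i(R)$ be the length of the projection of $R$ on the $i$-th axis. By convexity, for $t\ge1$,
$$V(x,th)\le t^dV(x,h),\qquad w_i(R(x,th))\le t\,w_i(R(x,h)). \tag{2}$$
If $y\in R(x,h)$, then $R(y,h)\subset R(x,2h)$. Hence
$$V(\cdot,h)\le V(x,2h)\ \text{ on }R(x,h),\qquad m\big(h,V(x,2h)\big)\ge2^{-d}V(x,2h). \tag{3}$$

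**Definition 2.** $\mathcal D$ is *box-regular* if, for some $\theta>0$, every window $R$ contains a box whose $i$-th side is at least $\theta w_i(R)$ for all $i$. It is *round* if $\mathcal D=\{\varrho\le0\}$, where $\varrho\in C^2(\mathbb R^d)$, $\min\varrho=-1$, and $cI\le\nabla^2\varrho\le CI$ for some $c,C>0$.

Round bodies are those with a $C^2$ boundary of positive curvature.

**Proposition 1.** *Planar convex bodies, convex bodies symmetric about the coordinate hyperplanes, and round bodies are box-regular.*

Put
$$S(h,v,m,\mu)=\mu^{1/p}\min\Big\{\varepsilon\sqrt{\frac{\log(em/\mu)}{v}},\ \ M\min_i h_i^{s_i}\mu^{-1/p_i}\Big\}. \tag{4}$$
Call $(h,v,\mu)$ *admissible* if $0<2^{-d}v\le\mu\le m(h,v)$, and let
$$\Psi_\varepsilon(p)=\sup_{(h,v,\mu)\text{ admissible}}S\big(h,v,m(h,v),\mu\big).$$
Think of bumps of shape $h$ and volume $v$, covering a measure $\mu$ out of an available $m$. The first term of the minimum is the largest height at which they cannot be recovered. The second is the largest height allowed by (1).

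Let $\overline\Psi_\varepsilon(p)$ be the same supremum with the first term replaced by $\sigma/\sqrt v$. Taking $h$ large and $v=\mu=|\mathcal D|$ gives
$$\Psi_\varepsilon\ge\varepsilon|\mathcal D|^{1/p-1/2},\qquad\overline\Psi_\varepsilon\ge\sigma|\mathcal D|^{1/p-1/2}. \tag{5}$$

### 2.3 Construction of the estimators

In this subsection $\mathcal D$ is box-regular.

#### 2.3.1 Local projections

Let $Q(x,h)\subset R(x,h/2)$ be a box with sides at least $\frac\theta2w_i(R(x,h/2))$. For measurability, take the first one in an enumeration of the boxes with rational vertices. By (2),
$$R(x,2h)\subset\Lambda_0Q(x,h),\qquad\Lambda_0=16/\theta. \tag{6}$$

Let $\mathcal P$ be the space of polynomials of degree less than $l$ in each variable. For a box $Q$, let $P_Q$ be the orthogonal projection of $L_2(Q)$ on $\mathcal P$, and let $\langle g\rangle_Q$ be the mean of $g$ over $Q$. We regard $P_Qg$ as a polynomial on $\mathbb R^d$. By scaling and equivalence of norms,
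$$\sup_{\Lambda Q}|P_Qg|\le C_\Lambda\langle|g|\rangle_Q. \tag{7}$$

Points $x_j\in\mathcal D$ are *$h$-separated* if $x_k\notin R(x_j,h)$ for $k\ne j$. For each $h$, fix a maximal such family. The windows $R_j=R(x_j,h)$ cover $\mathcal D$ with multiplicity at most $2^d$, and the boxes $Q_j=Q(x_j,h)$ are disjoint. Choose a measurable partition of $\mathcal D$ into cells $C_j\subset R_j$, and put
$$V_j=V(x_j,2h),\qquad a_j(z)=|Q_j|^{-1/2}\|P_{Q_j}z\|_{L_2(Q_j)}.$$
Here $z$ may be a function or an observation such as $X_\varepsilon-g$. Note that $|C_j|\le V_j\le\Lambda_0^d|Q_j|$.

#### 2.3.2 The minimax estimator

Suppose $\Psi=\Psi_\varepsilon(p)<\infty$, and let $\Gamma\ge2$ be a constant, fixed in the proof. For $\mu>0$ define $A_\mu$, $h(\mu)$ and $v(\mu)$ by
$$A_\mu=\Gamma\Psi\mu^{-1/p},\qquad Mh_i(\mu)^{s_i}=A_\mu\mu^{1/p_i},\qquad v(\mu)=\varepsilon^2/A_\mu^2. \tag{8}$$
In the partition attached to $h(\mu)$, let $I_\mu=\{j:v(\mu)\le V_j\le\Gamma\mu\}$. Let $T(z)$ be the least $t\ge0$ such that
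$$\sum_{j\in I_\mu}|C_j|\,1\{a_j(z)>tA_\mu\}\le\mu\qquad\text{for all }\mu\in2^{\mathbb Z}.$$
The condition is void for $\mu\ge|\mathcal D|$, and $I_\mu$ is empty for small $\mu$ because $p>2$. So $T$ involves finitely many statistics, and $g\mapsto T(X_\varepsilon-g)$ is continuous in the uniform norm.

The estimator $\hat f$ is the first term of a fixed uniformly dense sequence in $\mathcal F$ such that
$$T(X_\varepsilon-\hat f)\le\inf_{g\in\mathcal F}T(X_\varepsilon-g)+1 .$$
Fitting a smooth function under a multiscale contrast is an idea of Nemirovskii [16]. Tolerating violations on a measure $\mu$ plays the role of the sparsity-dependent thresholds of [1].

#### 2.3.3 A locally adaptive estimator

Fix a compact interval $\Pi\subset(2,\infty)$ of values of $p$, and put $b=\max_{p\in\Pi}2p/(p-2)$. Fix a dyadic number $\bar h\ge2\operatorname{diam}\mathcal D$. At a point $x$, let $\mathcal H(x)$ be the set of vectors $h$ with $h_i\in2^{\mathbb Z}$, $h_i\le\bar h$ and $V(x,h)\ge\varepsilon^b$.

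Put $U_h=\frac12(Q(x,h)-x)$, and let $N_h$ be the kernel supported in $U_h$ with $\int N_hg=P_{U_h}g(0)$ for all $g$. Thanks to the factor $\frac12$, convexity gives $x+U_h+U_{h'}\subset\mathcal D$. We can therefore define
$$\hat f_h=\int N_h(t-x)X_\varepsilon(dt),\qquad\hat f_{h,h'}=\hat f_{h',h}=\int(N_h*N_{h'})(t-x)X_\varepsilon(dt).$$
We apply the selection rule of Goldenshluger and Lepski [9, 10]. With $\lambda_h=\varkappa\sigma V(x,h)^{-1/2}$ and $\varkappa$ a large constant, let
$$\hat B_h=\max_{h'\in\mathcal H(x)}\big(|\hat f_{h,h'}-\hat f_{h'}|-\lambda_{h'}\big)_+,\qquad\hat h\in\operatorname*{argmin}_{h\in\mathcal H(x)}(\hat B_h+\lambda_h),\qquad f^*(x)=\hat f_{\hat h}.$$
The estimator $f^*$ depends only on $\mathcal D$, $l$, $\Pi$ and $\varepsilon$.

### 2.4 Minimax rates

The constants $c$, $C$, and those implied by $\lesssim$ and $\asymp$, never depend on $\varepsilon$.

#### 2.4.1 Upper bounds

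**Theorem 1.** *If $\mathcal D$ is box-regular, then for all $\varepsilon,M>0$,*
$$\mathcal R^w_\varepsilon(p)\le C\Psi_\varepsilon(p),\qquad C=C(d,l,\mathbf s,\mathbf p,p,\theta).$$
*If $2<p_-<p<p_+<\infty$ and $1/p=(1-\vartheta)/p_-+\vartheta/p_+$, then*
$$\mathcal R_\varepsilon(p)\lesssim\Psi_\varepsilon(p_-)^{1-\vartheta}\,\Psi_\varepsilon(p_+)^{\vartheta}. \tag{9}$$

**Theorem 2.** *Let $\mathcal D$ be box-regular, $p\in\Pi$, and $p_i>1$ for all $i$. If $\varepsilon$ is small enough and $\overline\Psi_\varepsilon(p)\le1$, then*
$$\sup_{f\in\mathcal F}\big(E_f\|f^*-f\|_{p,\infty}^p\big)^{1/p}\lesssim\overline\Psi_\varepsilon(p).$$

#### 2.4.2 Lower bounds

**Theorem 3.** *Let $\mathcal D$ be any convex body and $B\ge1$. If $0<v/B\le\mu\le m(h,v)$, then*
$$\mathcal R^w_\varepsilon(p)\ge c\,S\big(h,v,m(h,v),\mu\big),\qquad c=c(d,l,\mathbf s,\mathbf p,p,B)>0.$$
*Consequently, on every box-regular body, uniformly in $\varepsilon$ and $M$,*
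$$\mathcal R^w_\varepsilon(p)\asymp\Psi_\varepsilon(p).$$

*Remark.* No relation between $\mathbf s$, $\mathbf p$ and $p$ is assumed. The equivalence includes the frontiers between zones and classes that are not uniformly bounded modulo polynomials. Both sides may be infinite. ◇

#### 2.4.3 Explicit rates

In Theorems 4 to 6, $M$ is fixed and $\varepsilon\to0$.

Let $d=2$. For $k=1,2$, the body has two supporting lines orthogonal to $e_k$. The points of $\mathcal D$ within distance $t$ of one of them form a *cap* of depth $t$. Assume that the smaller of the two caps has area $\asymp t^{\kappa_k}$ for $t\le1$. Then $1\le\kappa_k\le2$, with $\kappa_k=1$ for the square, $3/2$ for the disc and $2$ for the turned square. Put
$$\rho_k=\frac{s_k-\kappa_k(1/p_k-1/p)}{s_k-\kappa_k(1/p_k-1/2)}.$$

**Theorem 4.** *In this setting, assume $\sum_i1/(s_ip_i)<1$. If $s_k\le\kappa_k(1/p_k-1/p)$ for some $k$, then $\mathcal R^w_\varepsilon(p)$ is bounded away from zero. Otherwise:*

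1. *We have*
$$\mathcal R^w_\varepsilon(p)\asymp\varepsilon^{\rho_0}+\sigma^{K/L}+\varepsilon^{\rho_1}+\varepsilon^{\rho_2}. \tag{10}$$
*The term $\varepsilon^{\rho_k}$ can be dropped if $\kappa_k=1$. The same order holds for $\mathcal R_\varepsilon(p)$ for all but finitely many $p$, and in particular whenever only one of the four exponents is minimal.*

2. *If $p_1,p_2>1$ and $p\in\Pi$, the maximal weak risk of $f^*$ is $O(\sigma^\rho)$, where $\rho=\min(\rho_0,K/L,\rho_1,\rho_2)$.*

3. *Let $k\in\{1,2\}$. An estimator whose weak risk at $f=0$ is $O(\varepsilon^{\rho'})$ for some $\rho'>\rho_k$ has maximal weak risk $\gtrsim\sigma^{\rho_k}$.*

The following examples all lie in the sparse zone of [13].

- Let $p_1=p_2=2$ and $p=8$. On the disc, $\mathbf s=(1,4)$ has rate $\varepsilon^{7/16}$ and $\mathbf s=(5/4,4)$ has rate $\varepsilon^{11/20}$. No estimator attains both. By assertions 2 and 3, the price on the first class is exactly the replacement of $\varepsilon$ by $\sigma$.
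- Unequal integrability alone produces the effect. For $\mathbf s=(3/2,3/2)$, $\mathbf p=(1,8)$ and $p=8$, the rate is $\sigma^{5/11}$ on the square and $\varepsilon^{1/4}$ on the disc.
- For $\mathbf s=(5/4,10)$, $\mathbf p=(1,1)$ and $p\ge6$, no estimator is uniformly consistent on the disc.

Next, in any dimension, put
$$\mathfrak v(h,t)=\prod_i(h_i\wedge\sqrt t),\qquad\mathfrak m(h,t)=t\prod_i\Big(1\wedge\frac t{h_i\wedge\sqrt t}\Big).$$

**Theorem 5.** *All round bodies in $\mathbb R^d$ have the same rate:*
$$\mathcal R^w_\varepsilon(p)\asymp\sup\big\{S(h,\mathfrak v,\mathfrak m,\mu):\ h\in(0,\infty)^d,\ \ 1\wedge\min_ih_i\le t\le1,\ \ \mathfrak v\le\mu\le\mathfrak m\big\}. \tag{11}$$
*If all $p_i=\infty$, this is of order $\varepsilon^\rho$, where*
$$\rho=\min_{0\le u\le\max_i1/s_i}\frac{2+2\nu(u)/p}{2+\gamma(u)},\qquad\gamma(u)=\sum_i\Big(\frac1{s_i}\vee\frac u2\Big),\qquad\nu(u)=u+\sum_i\Big[u-\Big(\frac1{s_i}\vee\frac u2\Big)\Big]_+ ,$$
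*and $\mathcal R_\varepsilon(p)\asymp\varepsilon^\rho$ for all but finitely many $p$.*

For example, take the unit ball of $\mathbb R^3$ and the Hölder class with $\mathbf s=(1,3/2,12)$. The exponent is $8/15$ for $p\le15$, then $(1+1/p)/2$ for $15\le p\le19$, and $(12+22/p)/25$ for $p\ge19$. On a cube, Hölder classes have a single regime.

Our last theorem shows that box-regularity cannot be dropped.

**Theorem 6.** *Let $\mathcal D$ be the regular tetrahedron with vertices $(0,0,0)$, $(1,1,0)$, $(1,0,1)$, $(0,1,1)$. Let $\mathbf s=(s,s,r)$ with $r<s<l$, and let all $p_i=\infty$. For every $2<p<\infty$,*
$$\mathcal R_\varepsilon(p)\asymp\mathcal R^w_\varepsilon(p)\asymp\varepsilon^{\rho_0}+\varepsilon^{\frac{2+4/(rp)}{2+\gamma_l}},\qquad\gamma_l=\frac3r-\frac{s-r}{r(2l-1)}.$$

*Remarks.*

1. Since $\gamma_l>1/\bar s$, the second term dominates for large $p$, and its exponent decreases strictly with $l$. The functional $\Psi_\varepsilon$ does not involve $l$, so this never happens on a box-regular body.
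2. At the exceptional values of $p$ in (10) and in the Hölder case of Theorem 5, inequality (9) determines $\mathcal R_\varepsilon(p)$ only up to a factor $\varepsilon^{-o(1)}$.
3. We do not have a formula covering all convex bodies in dimension $d\ge3$. ◇

## 3 Proof of the upper bounds

### 3.1 Geometry and approximation

#### 3.1.1 Proof of Proposition 1

It suffices to find in $R=R(x,h)$, for each $i$, a segment parallel to $e_i$ of length $\gtrsim w_i=w_i(R)$. The Minkowski average of these $d$ segments is then a suitable box.

*Planar bodies.* Say $w_1\ge w_2$. Contracting $\mathcal D$ towards $x$ shows that $R$ contains a disc of radius $c\min(h_1,h_2,1)$. So it contains a disc of radius $c'w_2$, with centre $y$ say, and $c'\le1/2$. This gives the vertical segment.

Take $z\in R$ with $|z_1-y_1|\ge w_1/2$, and put $t=c'/2$. The disc with centre $(1-t)y+tz$ and radius $tw_2$ lies in $R$ and contains $(y_1+t(z_1-y_1),y_2)$. Joining this point to $y$ gives the horizontal segment.

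*Symmetric bodies.* We may assume $x_i\ge0$ for all $i$. Put $x_i'=(x_i-h_i)_+$. Every $y\in R$ satisfies $|y_k|\ge x_k'$ for all $k$. Hence replacing the $i$-th coordinate of $x'$ by $y_i$ gives a point of $R$, and the line $x'+\mathbb Re_i$ meets $R$ in a segment of length $w_i$.

*Round bodies.* Let $\tau=\tau(x,h)=\max_R(-\varrho)$, attained at $y$. The midpoint of two points of $R$ at distance $a$ satisfies $-\varrho\gtrsim a^2$. Hence $w_i\lesssim h_i\wedge\sqrt\tau$.

The point $z=(x+y)/2$ satisfies $\varrho(z)\le-\tau/2$ and $|z_i-x_i|\le h_i/2$. Move from $z$ in a direction $\pm e_i$ in which the derivative of $\varrho$ is nonpositive. By Taylor's formula we stay in $R$ over a length $\gtrsim h_i\wedge\sqrt\tau$. This proves the claim, and also
$$V(x,h)\asymp\mathfrak v\big(h,\tau(x,h)\big).\qquad\square \tag{12}$$

#### 3.1.2 Approximation up to the boundary

We use Whitney's inequality with the averaged modulus [7, pp. 183, 373–374]. For an interval $I$ and $g\in L_1(I)$,
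$$\inf_{\deg q<l}\|g-q\|_{L_1(I)}\le\frac{C_l}{|I|}\int_0^{|I|/l}\int_{\{y:\ y,\,y+lu\in I\}}|\Delta_u^lg(y)|\,dy\,du .$$
The operator $P_Q$ is a product of one-dimensional projections $P^{(i)}$, each bounded on $L_1(Q)$, and $1-P_Q=\sum_iP^{(1)}\cdots P^{(i-1)}(1-P^{(i)})$. So for a box $Q\subset\mathcal D$ with sides $\ell_i$,
$$\langle|f-P_Qf|\rangle_Q\le C\sum_i\Big\langle\int_0^{\ell_i}|\Delta^l_{ue_i}f|\,\frac{du}u\Big\rangle_Q. \tag{13}$$

**Lemma 1.** *Let $f\in\mathcal F$, $\Lambda\ge1$ and $\eta=1-1/(4\Lambda)$. Given $h$, put*
$$H_{i,k}=\int_0^{\eta^kh_i}|\Delta^l_{ue_i}f|\,\frac{du}u,\qquad k\ge0.$$
*Then $\sum_k\|H_{i,k}\|_{p_i}\le CMh_i^{s_i}$. If $Q\subset\mathcal D$ is a box with sides at most $h_i$ and $x\in\mathcal D\cap\Lambda Q$, then*
$$|f(x)-P_Qf(x)|\le C\sum_i\sum_{k\ge0}G_{i,k}(x),\qquad G_{i,k}(x)=\langle H_{i,k}\rangle_{x+\eta^k(Q-x)}. \tag{14}$$
*Moreover, if $R$ is convex and $Q\subset R\subset\mathcal D\cap\Lambda Q$, then $\|G_{i,k}\|_{L_{p_i}(R)}\le C\|H_{i,k}\|_{L_{p_i}(R)}$.*

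*Proof.* The first bound follows from (1) and Minkowski's inequality.

The boxes $Q^k=x+\eta^k(Q-x)$ lie in $\mathcal D$, and $x\in\Lambda Q^k$. Passing from $Q^k$ to $Q^{k+1}$ moves each face by at most a quarter of the corresponding side. Hence both boxes contain $\frac12Q^k$. Applying (7) on $\frac12Q^k$,
$$|P_{Q^{k+1}}f(x)-P_{Q^k}f(x)|\le C\langle|f-P_{Q^k}f|\rangle_{Q^k}+C\langle|f-P_{Q^{k+1}}f|\rangle_{Q^{k+1}}.$$
By continuity, $P_{Q^k}f(x)\to f(x)$. Summing over $k$ and using (13) gives (14).

For $x\in R$, the box $Q^k$ lies in $R$. It also lies in the box centred at $x$ whose sides are $2\Lambda$ times its own. So on $R$, the function $G_{i,k}$ is dominated by the convolution of $H_{i,k}1_R$ with a kernel of mass $(2\Lambda)^d$. □

Apply the lemma with $Q=Q_j$ and $R=R_j$, and use the bounded multiplicity of the $R_j$ for each $k$. With (7), we obtain, for every $h$ and $f\in\mathcal F$, functions $g_i\ge0$ such that
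$$|f|\le Ca_j(f)+\sum_ig_i\quad\text{on each }C_j,\qquad\|g_i\|_{p_i}\le CMh_i^{s_i}. \tag{15}$$

### 3.2 Proof of Theorem 1

#### 3.2.1 Small windows are rare

**Lemma 2.** *In the partition attached to $h=h(\mu)$, for every $n\ge1$,*
$$\sum_{j:\ V_j\le\Gamma\mu,\ V_j<v(\mu)}|C_j|\le\mu,\qquad\qquad\sum_{j\in I_\mu:\ V_j\le nv(\mu)}|C_j|\le\mu e^n.$$

*Proof.* Take $j$ with $V_j\le\Gamma\mu$, and put $m=m(h,V_j)$. We claim that
$$m\ge\mu\quad\Longrightarrow\quad\log(em/\mu)\le V_j/v(\mu). \tag{16}$$
Let $\mu'=\max(\mu,2^{-d}V_j)\in[\mu,\Gamma\mu]$. By (3), the triple $(h,V_j,\mu')$ is admissible. By (8), for every $i$,
$$Mh_i^{s_i}\mu'^{\,1/p-1/p_i}=\Gamma\Psi(\mu'/\mu)^{1/p-1/p_i}\ge\Gamma^{1/p}\Psi>\Psi .$$
So it is the first term in (4) that keeps $S$ below $\Psi$. This gives $\log(em/\mu')\le\Gamma^{-2}V_j/v(\mu)$. Since $\log(em/\mu)\le(1+\log\Gamma)\log(em/\mu')$, (16) follows.

By (3), each sum in the lemma is at most $m(h,V_j)$ for the largest $V_j$ occurring in it. Both bounds now follow from (16). □

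#### 3.2.2 The stochastic term

**Lemma 3.** *$T_0=T(\varepsilon W)$ satisfies $ET_0^p\le C(\Gamma)$.*

*Proof.* Fix $\mu$. The variables $a_j(\varepsilon W)$ are independent, and $|Q_j|a_j(\varepsilon W)^2/\varepsilon^2$ is chi-square with $l^d$ degrees of freedom. Hence
$$P\big(a_j(\varepsilon W)>tA_\mu\big)\le Ce^{-2\beta V_j},\qquad\beta=ct^2/v(\mu).$$
Let $Y=\sum_{j\in I_\mu}|C_j|1\{a_j(\varepsilon W)>tA_\mu\}$. We have $e^{\beta|C_j|}-1\le\beta|C_j|e^{\beta V_j}$. By Lemma 2, for $t$ larger than a constant,
$$\log Ee^{\beta Y}\le C\beta\sum_{j\in I_\mu}|C_j|e^{-\beta V_j}\le C\beta\mu\sum_{n\ge1}e^{n+1-ct^2n}\le\beta\mu/2 .$$
Thus $P(Y>\mu)\le\exp\{-ct^2\mu/(2v(\mu))\}$.

The ratio $\mu/v(\mu)$ is proportional to $\mu^{1-2/p}$, and is at least $1/\Gamma$ when $I_\mu\neq\emptyset$. Summing over dyadic $\mu$ gives $P(T_0>t)\le Ce^{-c't^2}$ for large $t$. □

#### 3.2.3 The weak risk

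Let $e=\hat f-f$ and $D=\|e\|_{p,\infty}$, which is finite by continuity. Since $e/2\in\mathcal F$, we may apply (15) to $e$ with $h=h(\mu)$, for any dyadic $\mu$. We have four bounds.

- By Markov's inequality and (8), $\sum_ig_i\le CA_\mu$ outside a set of measure $d\mu$.
- The cells with $V_j\le\Gamma\mu$ and $V_j<v(\mu)$ have total measure at most $\mu$.
- We have $a_j(e)\le a_j(X_\varepsilon-\hat f)+a_j(\varepsilon W)$ and $T(X_\varepsilon-\hat f)\le T_0+1$. So $a_j(e)\le(2T_0+1)A_\mu$ for $j\in I_\mu$, except on cells of total measure at most $2\mu$.
- If $V_j>\Gamma\mu$, then $a_j(e)\le C\langle|e|\rangle_{Q_j}\le CD|Q_j|^{-1/p}\le CD(\Gamma\mu)^{-1/p}$.

Therefore, outside a set of measure $(d+3)\mu$,
$$|e|\le C\mu^{-1/p}\big[(T_0+1)\Gamma\Psi+\Gamma^{-1/p}D\big].$$
As this holds for all dyadic $\mu$,
$$D\le C_1\big[(T_0+1)\Gamma\Psi+\Gamma^{-1/p}D\big],$$
with $C_1$ independent of $\Gamma$. Choose $\Gamma\ge(2C_1)^p$. Then $D\le C(T_0+1)\Psi$, and Lemma 3 gives the first assertion. This absorption is the step that replaces an embedding theorem.

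#### 3.2.4 The $L_p$ risk

Let $\hat f_\pm$ be the estimators built for $p_\pm$, with errors $e_\pm$. Given $A>0$, project $\hat f_-(x)$ on the interval $[\hat f_+(x)-A,\hat f_+(x)+A]$. This interval contains $f(x)$ when $|e_+(x)|\le A$. So the new error satisfies
$$|e|\le\min(|e_-|,2A)+2|e_+|1\{|e_+|>A\}.$$
Integrating distribution functions gives
$$E\|e\|_p^p\lesssim\Psi_\varepsilon(p_-)^{p_-}A^{p-p_-}+\Psi_\varepsilon(p_+)^{p_+}A^{p-p_+}.$$
Choosing $A$ to equalize the two terms proves (9). □

### 3.3 Proof of Theorem 2

#### 3.3.1 Local risk

Fix $x$. For $u\in\frac12(\mathcal D-x)$, the point $x+u$ and the box $x+u+U_h$ lie in $\mathcal D$. For any $h$, put
$$\beta_h(u)=P_{x+u+U_h}f(x+u)-f(x+u),\qquad b_h(x)=|\beta_h(0)|\vee\max_{h'\in\mathcal H(x)}\int|N_{h'}\beta_h| .$$
The means of $\hat f_h-f(x)$ and of $\hat f_{h,h'}-\hat f_{h'}$ are at most $b_h(x)$ in modulus. By (7), $|N_h|\le C/|U_h|$. Their standard deviations are therefore at most $C\varepsilon V(x,h)^{-1/2}$ and $C\varepsilon V(x,h')^{-1/2}$ respectively.

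Let $Z(x)\ge0$ be the largest amount by which the modulus of one of these variables, once centred, exceeds its threshold $\lambda_h$ or $\lambda_{h'}$. There are $O(\log^{2d}(1/\varepsilon))$ of them, and $V\ge\varepsilon^b$. Hence $EZ(x)^p\lesssim\varepsilon^p$ if $\varkappa$ is large.

For $h\in\mathcal H(x)$, inserting $\hat f_{h,\hat h}$ gives
$$|\hat f_{\hat h}-\hat f_h|\le\hat B_h+\lambda_{\hat h}+\hat B_{\hat h}+\lambda_h\le2(\hat B_h+\lambda_h).$$
It follows that
$$|f^*-f|\le3(\varphi+Z),\qquad\varphi(x)=\min_{h\in\mathcal H(x)}\big(b_h(x)+\lambda_h\big).$$
In view of (5), it remains to show that $\|\varphi\|_{p,\infty}\lesssim\overline\Psi=\overline\Psi_\varepsilon(p)$.

#### 3.3.2 Two bias bounds

By (14), $|\beta_h(u)|\le C\sum_{i,k}\langle H_{i,k}\rangle_{x+u+\eta^kU_h}$. Let $\ell_i$ and $\ell_i'$ be the sides of $U_h$ and $U_{h'}$. The convolution of the uniform densities on $\eta^kU_h$ and $U_{h'}$ is at most $\prod_i(\eta^k\ell_i\vee\ell_i')^{-1}$. It is supported in a centred box with sides $C(\eta^k\ell_i\vee\ell_i')$.

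Hence $b_h\le C\sum_{i,k}\mathcal MH_{i,k}$, where $\mathcal M$ is the maximal operator over boxes, used for the same purpose in [10]. This operator is bounded on $L_q$ for $1<q\le\infty$ [11]. Thus
$$b_h\le\sum_ig_i,\qquad\|g_i\|_{p_i}\lesssim Mh_i^{s_i}. \tag{17}$$

Now let $h'_i\asymp h_i$ for all $i$. The boxes $Q=x+u+U_h$ and $Q'=x+u+U_{h'}$ lie in bounded dilates of each other, and $\beta_{h'}(u)-\beta_h(u)=P_{Q'}(f-P_Qf)(x+u)$. Using (7), Lemma 1 and Hölder's inequality,
$$|b_h(x)-b_{h'}(x)|\lesssim\sum_iMh_i^{s_i}V(x,h)^{-1/p_i}. \tag{18}$$

#### 3.3.3 The distribution of $\varphi$

Use (8) with $\Gamma=2^d$ and with $(\overline\Psi,\sigma)$ in place of $(\Psi,\varepsilon)$. Let $\mu_0$ solve $v(\mu_0)=\mu_0$. Then $\varepsilon^b\le\mu_0\le|\mathcal D|$, by $\overline\Psi\le1$ and (5). Let $\tilde h(\mu)$ be obtained by rounding $2h(\mu)$ up to powers of two and truncating at $\bar h$. Then $\tilde h(\mu)\le4h(\mu)$ and $V(x,\tilde h(\mu))\ge V(x,2h(\mu))$. By (17), $b_{\tilde h(\mu)}\lesssim A_\mu$ outside a set of measure $d\mu$.

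*Case $\mu\ge\mu_0$.* Here $\mu_0\le v(\mu)\le\mu$. We have $m(h(\mu),v(\mu))<\mu$, since otherwise $(h(\mu),v(\mu),\mu)$ would be admissible with value $2^d\overline\Psi$. So outside a set of measure $\mu$, we have $\tilde h(\mu)\in\mathcal H(x)$ and $\lambda_{\tilde h(\mu)}\lesssim A_\mu$.

*Case $\mu=2^{-n}\mu_0$, $n\geq 0$.* We claim that $V(x,2h(\mu))\ge\mu$ for every $x$. Otherwise $V(x,2th(\mu))=\mu$ for some $t>1$. By (3), the triple $(th(\mu),\mu,2^{-d}\mu)$ would be admissible. Since $v(\mu)\ge\mu$, its value would be at least $2^{d-d/p}\overline\Psi>\overline\Psi$, which is impossible.

In particular $\tilde h(\mu_0)\in\mathcal H(x)$ and $\lambda_{\tilde h(\mu_0)}\lesssim A_{\mu_0}$ for every $x$. By the claim and (18),
$$b_{\tilde h(\mu_0)}\le b_{\tilde h(\mu)}+C\sum_{k=0}^nA_{2^{-k}\mu_0}\le b_{\tilde h(\mu)}+CA_\mu .$$

In both cases $\varphi\lesssim\overline\Psi\mu^{-1/p}$ outside a set of measure $(d+1)\mu$. The theorem follows. □

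## 4 Proof of the lower bound

### 4.1 A general result

The next proposition combines the usual product prior with a second-moment bound on likelihood ratios, as used in [13, Section 4].

**Proposition 2.** *Let $\Phi_{b,r}$, $1\le b\le k$, $1\le r\le n$, be functions on $\mathcal D$ that are nonzero on pairwise disjoint sets. Suppose that:*

**a.** *every sum $\sum_b\pm\Phi_{b,r_b}$ belongs to $\mathcal F$;*

**b.** *$|\{|\Phi_{b,r}|\ge\alpha\}|\ge\nu$ for all $b,r$;*

**c.** *$\|\Phi_{b,r}\|_2^2\le\frac12\varepsilon^2\log(2n)$ for all $b,r$.*

*Then $\mathcal R^w_\varepsilon(p)\ge c\,\alpha(k\nu)^{1/p}$.*

*Proof.* Draw the signs and the $r_b$ independently and uniformly. Fix an estimator $\tilde f$ and a block $b$, and condition on the other blocks. Let $E_b=\bigcup_r\{\Phi_{b,r}\ne0\}$. For each of the $2n$ candidates $g=\pm\Phi_{b,r}$, let $\Omega_g$ be the event
$$|\{x\in E_b:|\tilde f-g|\ge\alpha/2\}|<\nu/2.$$
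By **b**, these events are disjoint.

Let $P_0$ be the law of the data when block $b$ is set to zero. By **c**, $E_0(dP_g/dP_0)^2=\exp(\|g\|_2^2/\varepsilon^2)\le\sqrt{2n}$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1{2n}\sum_gP_g(\Omega_g)\le(2n)^{-3/4}\sum_gP_0(\Omega_g)^{1/2}\le(2n)^{-1/4}\le2^{-1/4}.$$
Summing over $b$, the expected measure of $\{|\tilde f-f|\ge\alpha/2\}$ is at least $(1-2^{-1/4})k\nu/2$. □

### 4.2 Proof of Theorem 3

Write $m=m(h,v)$, and let $A$ be the minimum in (4). Take a maximal $h$-separated family $(x_j)$ in $\{V(\cdot,h)\le v\}$. Its windows cover this set, so $\sum_jV(x_j,h)\ge m$.

Group the indices successively, closing a group as soon as its total volume reaches $v/B$. We obtain $N\ge1$ complete groups, each of total volume in $[v/B,2v]$, and $m\le3Nv$. Put $k=\lceil\mu/(3v)\rceil\le N$ and $n=\lfloor N/k\rfloor$. Then
$$\mu/3\le kv\le2B\mu,\qquad2n\ge\max\{2,\ m/(6B\mu)\}.$$
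In particular $\log(2n)\gtrsim\log(em/\mu)$.

Let $0\le\phi\le1$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to 1 on $[-\frac14,\frac14]^d$. Label $kn$ of the groups by pairs $(b,r)$, and put
$$\Phi_{b,r}=\alpha\sum_{j\in\text{group }(b,r)}\phi\Big(\frac{\cdot-x_j}h\Big),\qquad\alpha=c_0A .$$
The supports are disjoint. By (2), **b** holds with $\nu=4^{-d}v/B$. Since $\|\Phi_{b,r}\|_2^2\le2\alpha^2v$, **c** holds for small $c_0$.

Let $f$ be one of the sums in **a**. If $l|u|\le h_i/2$, then $|\Delta^l_{ue_i}f|\le C\alpha(|u|/h_i)^l$, and this difference vanishes outside windows of total volume at most $2kv$. For larger $|u|$, we use $\|\Delta^l_{ue_i}f\|_{p_i}\le2^l\|f\|_{L_{p_i}(\mathcal D)}$. In both cases
$$\|\Delta^l_{ue_i}f\|_{p_i}\le C\alpha\mu^{1/p_i}\min(1,|u|/h_i)^l\le Cc_0M|u|^{s_i}.$$
So **a** holds for small $c_0$, and Proposition 2 gives $\mathcal R^w_\varepsilon(p)\gtrsim A\mu^{1/p}$. □

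*Remark.* When all $p_i=\infty$, these functions satisfy (1) on the whole of $\mathbb R^d$. So on a box-regular body the same rates hold for restrictions of globally Hölder functions. ◇

## 5 Computation of the rates

By rescaling $f$ and $\varepsilon$, we may take $M=1$.

### 5.1 Proof of Theorem 4

#### 5.1.1 Lower bounds

We apply Theorem 3 three times. Note that $m(h,4h_1h_2)=|\mathcal D|$.

- Take $h_i=\varepsilon^{\rho_0/s_i}$, $v=4h_1h_2$ and $\mu=|\mathcal D|$. This gives $\varepsilon^{\rho_0}$.
- Put $\mu_*=\sigma^{1/(\bar sL)}$ and $h_i^{s_i}=\sigma\mu_*^{1/p_i-1/2}$, so that $h_1h_2=\mu_*$. Take $v=\mu=4\mu_*$. This gives $\sigma\mu_*^{1/p-1/2}=\sigma^{K/L}$.
- Take $h_k=t$ and the other bandwidth very large. Let $\mu\asymp t^{\kappa_k}$ be the area of the smaller cap of depth $t$. On this cap $V\le4\mu$, and we take $v=4\mu$. This gives
$$\min\big\{\varepsilon t^{-\kappa_k(1/2-1/p)},\ t^{s_k-\kappa_k(1/p_k-1/p)}\big\}.$$

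If the last exponent is nonpositive, letting $t\to0$ proves the inconsistency statement. Otherwise, equalizing the two terms gives $\varepsilon^{\rho_k}$.

#### 5.1.2 An isoperimetric bound

**Lemma 4.** *If $m=m(h,v)>0$, then $v\gtrsim\min\{1,\ h_1h_2,\ h_1m^{1-1/\kappa_1},\ h_2m^{1-1/\kappa_2}\}$.*

*Proof.* Say $h_1\le h_2$. If $h_1\ge w_1(\mathcal D)/4$, then $v\gtrsim1$. Otherwise, choose $x$ with $V(x,h)\le v$ such that the vertical line through $x$ leaves an area at least $m/3$ on each side. This is possible because the points failing the last condition have measure at most $2m/3$.

Suppose that $R=R(x,h)$ is not the whole strip $\mathcal D\cap\{|y_1-x_1|\le h_1\}$. Then $w_2(R)\ge h_2$, and $R$ contains a disc of radius $ch_1$. Box-regularity gives $v\gtrsim h_1h_2$.

Suppose now that $R$ is the strip. The length $\ell(y_1)$ of the vertical chord is concave. So on one side of $x_1$ it is at most $\ell(x_1)$. The cap on that side, of depth $\delta$ and area $a\ge m/3$, satisfies $\delta^{\kappa_1}\lesssim a\le\delta\ell(x_1)$. Hence $\ell(x_1)\gtrsim m^{1-1/\kappa_1}$. By concavity again, the strip has area at least $h_1\ell(x_1)/2$. □

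#### 5.1.3 Bound for $\Psi_\varepsilon$

Take an admissible triple, let $A$ be the minimum in (4), and put $S=A\mu^{1/p}$. Decreasing $h$ increases $m(h,v)$, so we may assume $h_i^{s_i}=A\mu^{1/p_i}$. With $y=m/\mu\ge1$, we have
$$v\le4\mu,\qquad A^2v\le\varepsilon^2\log(ey). \tag{19}$$
If $v\gtrsim1$, then $S\lesssim\varepsilon$. Otherwise Lemma 4 leaves two cases:

- **(I)** $v\gtrsim A^a\mu^{a'}$, with $a=1/\bar s$ and $a'=\sum_i1/(s_ip_i)$;
- **(II)** $v\gtrsim A^a\mu^{a'}y^{1-1/\kappa_k}$ for some $k$, with $a=1/s_k$ and $a'=1/(s_kp_k)+1-1/\kappa_k$.

If (II) holds with $\kappa_k=1$, then (19) gives $A\lesssim\mu^{s_k-1/p_k}\lesssim1$. Then $h_1,h_2\lesssim1$, and (I) holds too. So in (II) we may assume $\kappa_k>1$, in which case the power of $y$ absorbs $\log(ey)$.

Now (19) yields
$$S\lesssim\mu^{\frac{1-a'}a+\frac1p}\qquad\text{and}\qquad S\lesssim(\varepsilon^2\mathcal L)^{\frac1{2+a}}\,\mu^{\frac1p-\frac{a'}{2+a}}, \tag{20}$$
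where $\mathcal L=\log(e|\mathcal D|/\mu)$ in case (I) and $\mathcal L=1$ in case (II). The first exponent is $\bar sK$ or $s_k/\kappa_k-1/p_k+1/p$, and is positive.

Let $\mu_1=\mu_*$ in case (I), and $\mu_1=\varepsilon^{1/(s_k/\kappa_k-1/p_k+1/2)}$ in case (II). At $\mu_1$ both bounds in (20) are of order $\sigma^{K/L}$, respectively $\varepsilon^{\rho_k}$. For $\mu\le\mu_1$, use the first bound. For $\mu\ge\mu_1$, use the second:

- if its power of $\mu$ is nonpositive, it is largest at $\mu_1$;
- if that power is positive, it is $\lesssim\varepsilon^{2/(2+a)}\le\varepsilon^{\rho_0}$.

This proves (10).

The logarithm of each term in (10) is affine in $1/p$, and so is each exponent. Outside finitely many $p$, one term therefore dominates on a neighbourhood of $p$. This is the case in particular when only one exponent is minimal. Then (9) gives the same order for $\mathcal R_\varepsilon(p)$.

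#### 5.1.4 Adaptation

The same computation, with $\sigma^2$ in place of $\varepsilon^2\mathcal L$, gives $\overline\Psi_\varepsilon\lesssim\sigma^\rho$. Assertion 2 follows from Theorem 2.

For assertion 3 we use the two-point argument of Lepskii [14]. Define $t$ by $t^{s_k-\kappa_k(1/p_k-1/2)}=\sigma$. Let $g$ be a smooth bump in the variable $x_k$ alone, of width $t$ and height $c_0\sigma t^{-\kappa_k/2}$, placed on the smaller cap. As in Section 4.2, $g\in\mathcal F$ for small $c_0$. Moreover
$$\|g\|_{p,\infty}\asymp c_0\sigma^{\rho_k},\qquad\|g\|_2^2\le Cc_0^2\sigma^2.$$
Let $\Omega=\{\|\tilde f\|_{p,\infty}\ge\|g\|_{p,\infty}/4\}$. By Markov's inequality, $P_0(\Omega)\lesssim\varepsilon^{p(\rho'-\rho_k)}$. Hence $P_g(\Omega)^2\le\varepsilon^{-Cc_0^2}P_0(\Omega)\to0$ if $c_0$ is small. Outside $\Omega$ we have $\|\tilde f-g\|_{p,\infty}\ge\|g\|_{p,\infty}/4$. □

### 5.2 Proof of Theorem 5

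Put $n_i=|\partial_i\varrho(x)|$. Maximizing the two Taylor bounds for $-\varrho$ over the box gives
$$\tau(x,h)\asymp-\varrho(x)+\sum_in_i(n_i\wedge h_i).$$
Either $-\varrho(x)\ge1/2$ or $|\nabla\varrho(x)|\gtrsim1$, so $\tau\gtrsim1\wedge\min_ih_i$. Also $E(ct)\subset\{\tau\le t\}\subset E(Ct)$, where
$$E(t)=\{x\in\mathcal D:\ -\varrho(x)\le t,\ \ n_i\le r_i(t)\ \forall i\},\qquad r_i(t)=\frac t{h_i\wedge\sqrt t}.$$
We claim that, for a sufficiently large constant $C$,
$$|E(Ct)|\asymp\mathfrak m(h,t)\qquad\text{when }1\wedge\min_ih_i\le t\le1. \tag{21}$$

If $Ct\ge1/2$, both sides are of order 1. Otherwise, change variables by $\xi=\nabla\varrho(x)$, which is a bi-Lipschitz map of $\mathbb R^d$ onto itself. Along a ray $\xi=a\omega$ with $|\omega|=1$,
$$d\varrho/da=a\,\omega^{\top}(\nabla^2\varrho)^{-1}\omega\asymp a.$$
So the layer $\{0\le-\varrho\le Ct\}$ meets each ray in an interval of length $\asymp t$, at distance $\asymp1$ from the origin.

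The part of the unit sphere where $|\omega_i|\le r_i$ for all $i$ has measure $\asymp\prod_i(1\wedge r_i)$, provided some $r_k\ge1$. Here $t\ge h_k$ for some $k$, so $r_k(Ct)\ge C$. This proves (21).

Both $\mathfrak v$ and $\mathfrak m$ are nondecreasing in $t$, and change by a bounded factor when $t$ is doubled. Also $\mathfrak v\le\mathfrak m$ in the range of (21).

Let $(h,t,\mu)$ be as in (11). By (12) and (21), $m(h,C\mathfrak v)\ge c\,\mathfrak m$. Theorem 3, applied to $(h,C\mathfrak v,c\mu)$, gives the lower bound.

Conversely, let $(h,v,\mu)$ be admissible. Let $t$ be the larger of $1\wedge\min_ih_i$ and $\sup\{\tau(x,h):V(x,h)\le v\}$. Then
$$\mathfrak v\lesssim v\lesssim\mu\le m(h,v)\lesssim\mathfrak m .$$
Choose $\mu'\asymp\mu$ in $[\mathfrak v,\mathfrak m]$. Then $S(h,v,m(h,v),\mu)\lesssim S(h,\mathfrak v,\mathfrak m,\mu')$, and Theorem 1 completes the proof of (11).

Now let all $p_i=\infty$. As before we may take $h_i=A^{1/s_i}$, where $A$ is the minimum in (4). If $A\ge1$, then $t=\mathfrak v=\mathfrak m=1$ and $A\le\varepsilon$, which is absurd. So $A<1$, and $t=A^u$ with $0\le u\le\max_i1/s_i$. Then $\mathfrak v=A^{\gamma(u)}$ and $\mathfrak m=A^{\nu(u)}$. With $y=\mathfrak m/\mu$,
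$$S=A^{1+\nu/p}y^{-1/p}\le\big(\varepsilon^2\log(ey)\big)^{\frac{1+\nu/p}{2+\gamma}}y^{-1/p}\lesssim\varepsilon^\rho .$$
This order is attained at the minimizing $u$, with $y=1$ and $A^{2+\gamma}=\varepsilon^2$.

Finally, $\gamma$ and $\nu$ are piecewise affine. So the minimum defining $\rho$ is attained at an endpoint or a breakpoint, and $\rho$ is a minimum of finitely many affine functions of $1/p$. Inequality (9) gives the last assertion. □

### 5.3 Proof of Theorem 6

Write points as $(x,y,z)$, and put $\xi=x+y$, $\xi'=x-y$ and $q=2l-1$. Then
$$\mathcal D=\{|\xi'|\le z\le\min(\xi,2-\xi)\}.$$
Near the edge $z=0$ the horizontal sections are thin diagonal strips, so (1) controls only very short horizontal steps.

#### 5.3.1 Local approximation

The maps $(x,y,z)\mapsto(x,1-y,1-z)$ and $(x,y,z)\mapsto(1-x,1-y,z)$ preserve $\mathcal D$ and $\mathcal F$. So it suffices to consider a point $t_0$, with coordinates $(\xi_0,\xi_0',z_0)$, such that $z_0\le1/2$ and $\xi_0\le1$. For small $A>0$, put
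$$w=A^{1/r},\qquad h=A^{1/s},\qquad\zeta=\min\{h,\max(w,z_0)\},\qquad\lambda=\zeta(h/\zeta)^{s/q}.$$
Then $w\le\zeta\le\lambda\le h$ and $\zeta^s(\lambda/\zeta)^q=A$.

Choose an interval $J\subset[-z_0-w,z_0+w]$ of length $\zeta$ containing $\xi_0'$. In the coordinates $(\xi,\xi',z)$, the tube
$$\mathcal T=[\xi_0+2w,\ \xi_0+2w+\lambda]\times J\times[z_0+w,\ z_0+2w]$$
lies in $\mathcal D$, and its fivefold dilate contains $t_0$.

Place boxes $Q_0,\dots,Q_N\subset\mathcal T$, with sides $\zeta/2,\zeta/2,w$ in the coordinates $(x,y,z)$, from one end of $\mathcal T$ to the other. We take steps of at most $\zeta/2$ in $\xi$, with $N\lesssim\lambda/\zeta$. Each point of $\mathcal T\cup\{t_0\}$ lies in a bounded dilate of some $Q_n$. At that point Lemma 1 gives $|f-P_{Q_n}f|\lesssim\zeta^s+w^r\lesssim A$.

Consider $D_n=P_{Q_{n+1}}f-P_{Q_n}f$. At each fixed height, the two horizontal projections of $f$ differ by $O(\zeta^s)$ on the section of $Q_n$. This follows from (13) and (7) in two variables, since the two squares overlap in a square of comparable size. The vertical projection is the same for both boxes, so $|D_n|\lesssim\zeta^s$ on $Q_n$.

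The polynomial $D_n$ has total degree at most $q-1$ in $(x,y)$. Hence $|D_n|\lesssim\zeta^s(\lambda/\zeta)^{q-1}$ on $\mathcal T\cup\{t_0\}$. Summing over $n$,
$$|f-P_{Q_0}f|\lesssim A\qquad\text{on }\mathcal T\cup\{t_0\}. \tag{22}$$

#### 5.3.2 Upper bound

Project the observation on $\mathcal T$ onto the polynomials of total degree at most $3l$, and evaluate at $t_0$. This space is affine invariant and contains $\mathcal P$. By (22) the bias is $O(A)$, and the variance is $O(\varepsilon^2/(w\zeta\lambda))$. The two are balanced when
$$A^2w\zeta\lambda=A^{2+1/r+1/q}\zeta^{2-s/q}=\varepsilon^2 . \tag{23}$$

Put $A_0=\varepsilon^{2/(2+\gamma_l)}$, $A_1=\varepsilon^{\rho_0}<A_0$, $z_-=A_0^{1/r}$ and $z_+=A_1^{1/s}$. Define $a(z)$ by $a^{2+1/r+1/q}z^{2-s/q}=\varepsilon^2$. This function decreases, with $a(z_-)=A_0$ and $a(z_+)=A_1$. Take for $A$ the value $a(z_0)$ truncated to $[A_1,A_0]$. Then $\zeta$ is $z_0$ truncated to $[z_-,z_+]$, and (23) holds.

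The section of $\mathcal D$ at height $z$ has area at most $2z$. Therefore
$$\mathcal R_\varepsilon(p)^p\lesssim A_0^pz_-^2+\int_{z_-}^{z_+}a(z)^pz^2\,\frac{dz}z+A_1^p\lesssim A_0^pz_-^2+A_1^p .$$
Indeed, $a(z)^pz^2$ is proportional to a power of $z$. If that power is nonzero, the integral is bounded by a constant times the larger endpoint value. If it is zero, the integral equals $A_1^pz_+^2\log(z_+/z_-)\lesssim A_1^p$. This is the announced upper bound.

#### 5.3.3 Lower bound

The term $\varepsilon^{\rho_0}$ follows from Theorem 3, as in Section 5.1.1. For the other term, take $A=A_0$ and $\zeta=w=z_-$. Then $\lambda^q=Aw^{q-s}$, $A^2w^2\lambda=\varepsilon^2$ and $w/\lambda\to0$.

Let $\phi\neq0$ be smooth with compact support in $(0,1)$, and put
$$F(x,y)=\int_{-\infty}^x(x-t)^{l-1}(y-t)^{l-1}\phi^{(q)}(t)\,dt .$$
Since $\phi^{(q)}$ is orthogonal to polynomials of degree less than $q$, the function $F$ vanishes unless $0<x<1$. Moreover,
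$$F(x,x)=(q-1)!\,\phi(x),\qquad\partial_y^lF=0,\qquad\partial_x^lF=(l-1)!\,(y-x)^{l-1}\phi^{(q)}(x).$$
For the integers $b$ with $b\lambda\in[1/4,1/2]$, let
$$\Phi_b=c_0A\,F(x/\lambda-b,\ y/\lambda-b)\,\phi(z/w).$$
These functions have disjoint supports. Let $f=\sum_b\pm\Phi_b$. We check (1) in each direction.

- In the direction $y$, the differences vanish.
- In the direction $x$, only heights $z\le w$ matter. There $|x-y|\le w$, and the steps satisfy $|u|\le2w$. Hence
$$|\Delta^l_{ue_1}f|\lesssim c_0A|u|^lw^{l-1}\lambda^{-q}\lesssim c_0|u|^sAw^{q-s}\lambda^{-q}=c_0|u|^s .$$
- On a vertical line with $|x-y|>w$, the function $f$ vanishes in $\mathcal D$. On the other vertical lines the factor $F$ is bounded, so $|\Delta^l_{ue_3}f|\lesssim c_0A\min(1,|u|/w)^l\le c_0|u|^r$.

Thus $f\in\mathcal F$ for small $c_0$. Also $|\Phi_b|\gtrsim c_0A$ on a subset of $\mathcal D$ of volume $\asymp\lambda w^2$, and $\|\Phi_b\|_2^2\lesssim c_0^2\varepsilon^2$. Proposition 2, with $n=1$ and $k\asymp1/\lambda$, gives
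$$\mathcal R^w_\varepsilon(p)\gtrsim A_0w^{2/p}=\varepsilon^{\frac{2+4/(rp)}{2+\gamma_l}}.\qquad\square$$
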